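# The Price of Serving the Longest-Waiting First

Claude

*Autonomous unpublished manuscript*

## Abstract

When a resource is divided among groups with uncertain demand, equal probabilities of service can sometimes be had at no loss in utilization. If candidates can wait, a second requirement becomes natural: nobody should be served ahead of a person who has waited much longer. We determine the price of this requirement when each group has a fixed capacity, demands are independent, and overtaking by up to $\Delta$ periods is tolerated.

For arbitrary distributions with finite means and $\Delta\ge1$, we find the price and a near-optimal allocation, up to universal constant factors, from a program involving only the service probabilities of isolated groups. For exponential demand we give a formula that becomes exact as the Shannon entropy of the groups' demand shares grows, uniformly in $\Delta$. For power laws with a common exponent, a Rényi entropy determines the price up to factors depending on that exponent. Finally, for exponential demand and tolerances given by any integer metric on $N$ groups, local population growth rates determine the price within a factor $O(\log\log N)$.

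## 1 Introduction

A central question in fair allocation is how much of a scarce resource must go unused in order to treat groups equally. Elzayn et al. [8] posed it for groups whose demands are random and are realized after the resource has been divided. Donahue and Kleinberg [6] required that a candidate's probability of service be the same in every group, and studied the resulting *Price of Fairness* (PoF). They found that there is often no price at all. If the demands are rescaled copies of one distribution, such as exponentials with different means, then the most efficient allocation is already fair.

In that model an unserved candidate disappears. In many applications, the candidate joins a waiting list. Donahue and Kleinberg close by proposing two directions: models in which candidates persist and those who have waited longest have priority, and the effect of changing the budget. Waiting changes the nature of the problem. Equal probability of service becomes easy to achieve, since each group can use its quiet periods to catch up. But one region may be treating this week's patients while another is still treating last year's. A rule against this couples the groups, so their allocations can no longer be analyzed separately.

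**The present work: The cost of respecting waiting time.** We call a schedule fair if it never serves a candidate while someone who arrived more than $\Delta$ periods earlier is waiting. The worst-case loss in utilization turns out to equal the factor by which the budget must grow to serve everyone fairly, so the two directions lead to the same quantity. Let $w_i$ be group $i$'s share of the expected demand. For fixed capacities and independent demands, we prove the following.

- **Arbitrary distributions.** For $\Delta\ge1$, the PoF is within a universal constant factor of a program built from single-group service probabilities. If no share exceeds $1/2$, the program also determines $\mathrm{PoF}-1$, up to constant factors in its value and in $\Delta$ (Theorem 1).
- **Exponential distributions.** We find $\mathrm{PoF}-1$ with relative error $O(\ln H/H)$ as the entropy $H$ of the shares grows. The main term lies between $H/(2\Delta+2)$ and $H/(\Delta+1)$. A near-optimal allocation assigns safety margins as a code assigns word lengths (Theorem 2).
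- **Power laws.** For a common exponent $b>1$ and $\Delta\geq 1$, the PoF has order $1+\Delta^{1/b-1}e^{H_b/b}$, where $H_b$ is the Rényi entropy of order $b/(b+1)$. The constants depend on $b$ (Theorem 3).
- **Arbitrary maps.** Suppose distant groups are allowed to drift further apart, with tolerances given by any integer metric. For exponential demand, the PoF is governed by how quickly the population grows around a typical candidate, up to a factor $O(\log\log N)$ (Theorem 4).

The families in Theorems 2 and 3 both have PoF equal to 1 in the sense of [6]. For waiting-time fairness their price is unbounded, and the proportional allocation can be far from optimal.

**Important limitations.** Capacity cannot be moved once it is assigned, so a group that gets too far ahead must idle. Our results measure what such a rule costs and do not recommend it. We study utilization and do not bound the length of the waits. The lower bounds need independence, our constants are not optimized, and we do not close the $\log\log N$ gap in Theorem 4.

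## 2 Motivating example

A town $A$ has exactly 9 new patients each week. A village $B$ has 0 or 2, with equal probability. A planner has enough staff to treat 10 patients a week. The proportional allocation $(v_A,v_B)=(9,1)$ uses all of this capacity in the long run.

Now require that nobody be treated until every patient from earlier weeks, in either place, has been treated. Clearing one week's arrivals takes $\max\{9/v_A,\,C_B/v_B\}$ weeks, where $C_B$ is the village's demand.

| $(v_A,v_B)$ | Mean time to clear a week's arrivals | Utilization |
|---|---|---|
| $(9,\,1)$ | $1.5$ | $6.67$ |
| $(90/11,\,20/11)$ | $1.1$ | $9.09$ |

The second allocation is optimal, so the PoF is $1.1$. Equivalently, a budget of 11 is needed to keep up with arrivals. The village receives far more than its proportional share because each delay there idles the whole town. The rest of the paper works out how large such margins should be.

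## 3 Applications and formal model

### 3.1 Model detail

There are $N\ge2$ groups. At each time $t=1,2,\dots$, a *cohort* $(i,t)$ of $C_{i,t}\ge0$ candidates joins group $i$. These variables are independent, and their law depends only on $i$ and has mean $\mu_i\in(0,\infty)$. Write $\mu=\sum_i\mu_i$ and $w_i=\mu_i/\mu$.

An allocation $v$ has $v_i>0$ and budget $R=\sum_i v_i$. Group $i$ can be served at any rate up to $v_i$, in continuous time and fractionally. Its *load* is $m_i=\mu_i/v_i$, and cohort $(i,t)$ needs $X_{i,t}=C_{i,t}/v_i$ periods of service. *Utilization* is the long-run number of candidates served per period. Without a fairness constraint its maximum is $\min\{R,\mu\}$. The proportional allocation attains this, and also serves the same fraction of every group.

A *tolerance* is a symmetric array of nonnegative integers $\rho_{ij}$ that satisfies $\rho_{ii}=0$ and the triangle inequality. A schedule is *fair* if it never serves cohort $(i,t)$ while part of a cohort $(j,s)$ with $s<t-\rho_{ij}$ is waiting. Until Section 7 the tolerance is *uniform*, meaning $\rho_{ij}=\Delta$ for $i\ne j$. We define
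$$\mathrm{PoF}=\sup_{R>0}\ \frac{\min\{R,\mu\}}{\text{best utilization of a fair schedule with budget }R}.$$

A *chain* is a sequence of cohorts $(i_1,t_1),(i_2,t_2),\dots$ with $t_{l+1}>t_l+\rho_{i_li_{l+1}}$. Its weight is $\sum_l X_{i_l,t_l}$. Let $W(T)$ be the largest weight of a chain in periods $1,\dots,T$. This quantity is subadditive. By Kingman's subadditive ergodic theorem [11], $W(T)/T$ converges almost surely and in mean to a constant $\gamma(v)$. Clearly $\gamma(v)\ge\max_i m_i$, and $\gamma(\lambda v)=\gamma(v)/\lambda$. Set
$$R^*=\inf\Big\{\sum_i v_i:\gamma(v)\le1\Big\}=\inf_v\ \gamma(v)\sum_iv_i\ \ge\ \mu .$$

**Lemma 1.** *The best fair utilization under $v$ is $\mu/\max\{1,\gamma(v)\}$. It is attained by starting each cohort as early as the ordering constraints allow. Hence the best fair utilization with budget $R$ is $\mu\min\{1,R/R^*\}$, and $\mathrm{PoF}=R^*/\mu$.*

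The proof is in Appendix A. The lemma gives the full dependence on the budget: the utilization ratio is $R^*/\mu$ for $R\le\mu$, then $R^*/R$ up to $R=R^*$, and 1 afterwards.

For an interval $I$ of periods, define the *gain* $\Gamma_i(I)=\sum_{t\in I}(X_{i,t}-1)$. Filling the gaps between consecutive cohorts of the same group turns any chain into a sequence of *stays*, each an interval in one group. A switch from $i$ to $j$ skips at least $\rho_{ij}$ periods. So every such chain in periods $1,\dots,T$ satisfies
$$\text{weight}\ \le\ T+\sum_{\text{stays}}\Gamma_i(I)-\sum_{\text{switches}}\rho_{ij}.\tag{1}$$
Throughout, $c,K_0,K_1,\dots$ are positive universal constants.

### 3.2 Application areas and earlier work

The model describes waiting lists for surgery, housing or inspections that are run locally under a common rule of seniority. Non-uniform tolerances ask for more similar treatment of nearby regions than of distant ones, in the spirit of Dwork et al. [7].

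Earlier bounds on the PoF under uncertain demand [6, 8, 15] concern candidates who do not wait. Liu and Garg [13] study equity and efficiency when capacity is divided among queues, with equity expressed through delay guarantees for the separate queues.

Mathematically, the closest work is on fork-join networks with blocking [5, 16, 17, 18], which asks whether throughput stays positive as a network of given servers grows. The representation by longest chains comes from that literature, and Lemma 1 is an instance of the saturation rule [1]. The logarithmic and polynomial slowdowns for identical servers also belong there. Meijer et al. [14] optimize capacity and inventory in large Brownian assembly systems. For identically distributed weights on lattices, Baslingker, Spivak and Virág [3] determine the growth of longest chains up to constants, following Ganguly, Ginsburg and Nam [9].

To our knowledge, what is new here is the solution of the allocation problem for groups of arbitrary, unequal sizes, with lower bounds that hold against every allocation. We use the exponential martingale of Kingman [12], and our exponential allocations are effective bandwidths in the sense of [10]. The passage from Shannon to Rényi entropy parallels Campbell's coding theorem [4].

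## 4 General bounds on the Price of Fairness

Consider group $i$ alone with capacity $u$. Suppose it turns away anyone it cannot serve within $B$ periods after their period of arrival. With $X_t=C_{i,t}/u$ and $Z_0=0$, its backlog $Z_t$ and overflow $O_t$ obey
$$Y_t=Z_{t-1}+X_t-1,\qquad Z_t=\min\{B,Y_t^+\},\qquad O_t=(Y_t-B)^+ .$$
Let $L_i(u,B)=\lim_T \frac1T\,\mathbb E\sum_{t\le T}O_t$. Then $L_i=(\mu_i/u)(1-q_i)$, where $q_i$ is the probability of service. For $B=0$, this is the probability studied in [6]. Define
$$\Psi(B)=\inf_{u>0}\ \Big(\sum_i u_i\Big)\Big(1+\sum_iL_i(u_i,B)\Big).$$

**Theorem 1.** *Let the demand distributions be arbitrary, with uniform tolerance $\Delta\ge1$.*

*(a) We have $\Psi(\Delta)/1568\le R^*\le\Psi(\Delta)$.*

*(b) If $w_i\le1/2$ for all $i$, then*
$$\tfrac1{97}\big(\Psi(32\Delta)-\mu\big)\ \le\ R^*-\mu\ \le\ \Psi(\Delta)-\mu .$$

*For every $u$, and also when $\Delta=0$, the allocation $v=u\,\big(1+\sum_iL_i(u_i,\Delta)\big)$ has $\gamma(v)\le1$.*

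The program adds the groups' overflow rates without weighting them by size, so each group's lateness is charged to the entire budget. Part (b) shows that this accounting remains accurate when the price is close to 1.

### 4.1 One group in isolation

We need three facts about a single group, proved in Appendix A.

**Lemma 2.** *The total overflow $\sum_{t\le T}O_t$ is the maximum of $\sum_k(\Gamma(I_k)-B)$ over families of disjoint intervals in $\{1,\dots,T\}$, including the empty family.*

In particular the expected overflow is superadditive, so the limit $L_i$ exists. It is also convex and nonincreasing in $u$. For a fixed total $\sum_i u_i$, the program is therefore separable and convex.

**Lemma 3.** *If $\mathbb EX=m$ and $\mathbb Ee^{\theta(X-1)}\le1$ for some $\theta>0$, then $(e^{\theta B}-1)L\le1-m$. If $X$ is exponential and $\mathbb Ee^{\theta(X-1)}=1$, then $(e^{\theta(B+1)}-1)L\le1-m$.*

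For the third fact, fix a level $a>0$ and a block of $n$ periods. Run $V_t=(V_{t-1}+X_t-1)^+$ from $V_0=0$. Whenever $V_t>a$, *record* its value and reset it to 0. Let $S$ be the sum of the records, and let $\xi$ be the first record, with $\xi=0$ if there is none. Let $G\ge0$ be the largest gain of an interval in the block, allowing the empty interval. Then $\xi\le G$, and $\xi>0$ exactly when $G>a$.

**Lemma 4.** *Disjoint intervals in the block satisfy $\sum_k(\Gamma(I_k)-a)\le S$. If $\Pr(G>a)\le1/2$, then $\mathbb ES\le2\,\mathbb E[G;\,G>a]$. If $\lambda>0$ and $\mathbb E[e^{\lambda\xi};\,\xi>0]\le1/2$, then $\mathbb Ee^{\lambda S}\le2$.*

### 4.2 From a feasible allocation to isolated groups

The main step shows that if an allocation keeps up under the fairness constraint, then a slightly larger one has small total overflow.

**Lemma 5.** *Let $\Delta\ge1$, $\gamma(v)\le1$ and $0<\epsilon\le1$. Suppose two distinct groups have load at least $1-\epsilon$. Then $\Psi(32\Delta)\le(1+48\epsilon)\sum_iv_i$.*

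*Proof.* Let $n=\lceil\Delta/\epsilon\rceil$, so that $\epsilon n\le2\Delta$. Let $o$ be one of the two groups.

Take a stretch of $n+2\Delta$ periods, and let $G_i$ be the largest gain of group $i$ on an interval within the middle $n$ periods. Choose a group $k\neq o$ and an interval $I$ attaining $\max_{i\ne o}G_i$, without looking at group $o$. Form a chain that stays in $k$ during $I$, skips $\Delta$ periods on each side of $I$, and spends the remaining $n-|I|$ periods in $o$. (If $I$ is empty, skip any $2\Delta$ periods.) By independence, its expected weight is at least
$$\mathbb E\big[G_k+|I|\big]+(1-\epsilon)\,\mathbb E\big[n-|I|\big]\ \ge\ \mathbb E\max_{i\ne o}G_i+n-\epsilon n .$$
Chains from successive stretches can be concatenated, so $\gamma(v)\le1$ bounds this expectation by $n+2\Delta$. Thus $\mathbb E\max_{i\ne o}G_i\le4\Delta$. Repeating the argument with the second group gives $\mathbb E\max_iG_i\le8\Delta$.

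Put $a=16\Delta$. By Markov's inequality, $\Pr(\max_iG_i\le a)\ge1/2$. Considering the events on which exactly one $G_i$ exceeds $a$, we obtain
$$8\Delta\ \ge\ \sum_i\mathbb E[G_i;\,G_i>a]\prod_{j\ne i}\Pr(G_j\le a)\ \ge\ \tfrac12\sum_i\mathbb E[G_i;\,G_i>a].$$
By Lemma 4, the record sums over $n$ periods satisfy $\sum_i\mathbb ES_i\le2a$.

Now let $\kappa=a/n\le16\epsilon$ and $u=(1+\kappa)v$. Write $\Gamma^u$ and $\Gamma^v$ for gains under the two allocations. Divide time into blocks of $n$ periods. An interval $I$ meets at most $|I|/n+2$ blocks, so
$$(1+\kappa)\big(\Gamma_i^u(I)-2a\big)\ \le\ \Gamma_i^v(I)-a\Big(\frac{|I|}n+2\Big)\ \le\sum_{\text{blocks }P\text{ meeting }I}\big(\Gamma^v_i(I\cap P)-a\big).$$
Lemmas 2 and 4 give $(1+\kappa)L_i(u_i,2a)\le\mathbb ES_i/n$. Therefore
$$\Psi(2a)\le\Big(1+\kappa+\frac{2a}n\Big)\sum_iv_i=(1+3\kappa)\sum_iv_i. \qquad\square$$

*Proof of Theorem 1.* Under an allocation $u$, a chain has one more stay than it has switches. By (1) and Lemma 2, $W(T)$ is at most $T+\Delta$ plus the total overflow of all groups with $B=\Delta$. Hence $\gamma(u)\le1+\sum_iL_i(u_i,\Delta)$. This proves the last statement and both upper bounds.

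For the lower bounds, take $v$ with $\gamma(v)\le1$ and $R=\sum_iv_i>\mu$. Such an $R$ can be chosen arbitrarily close to $R^*$.

Lemma 5 always applies with $\epsilon=1$, giving $\Psi(32\Delta)\le49R$. Lemma 2 gives $L_i(32u,\Delta)\le L_i(u,32\Delta)$, so $\Psi(\Delta)\le32\,\Psi(32\Delta)$. This proves (a).

For (b), let $\epsilon=\min\{1,2(R-\mu)/R\}$. For every group $k$ we have $\mu_k\le v_k$ and $\mu_k\le R/2$, so
$$\max_{i\ne k}m_i\ \ge\ \frac{\mu-\mu_k}{R-\mu_k}\ \ge\ 1-\frac{2(R-\mu)}R .$$
Thus at least two groups have load at least $1-\epsilon$. Lemma 5 gives $\Psi(32\Delta)\le R+96(R-\mu)$. $\square$

## 5 PoF given by Shannon entropy for exponential distributions

For exponential demand we can identify the leading constant. Let
$$H=\sum_iw_i\ln\frac1{w_i},\qquad \psi(\theta)=\frac{\theta}{1-e^{-\theta}}-1 .$$
Here $\psi(0)=0$ and $\frac12\le\psi'\le1$, as follows from $\psi(2y)=y+y\coth y-1$.

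**Theorem 2.** *Let the demands be exponential with arbitrary means, with uniform tolerance $\Delta\ge0$. Put $x=\Delta+1$ and*
$$\Phi=\sum_iw_i\,\psi\Big(\frac{\ln(1/w_i)}{x}\Big),\qquad\text{so that}\qquad\frac H{2x}\le\Phi\le\frac Hx .$$
*Then*
$$|\mathrm{PoF}-1-\Phi|\ \le\ \frac{K_0\ln(2+H)}{x}.$$

For example, $N$ equal groups with $\Delta$ much larger than $\ln N$ have $\mathrm{PoF}-1\sim(\ln N)/(2\Delta)$ as $N\to\infty$.

Any capacity $v_i\ge\mu_i$ can be written as $v_i=\mu_i(1+\psi(\theta_i))$ for a unique *exponent* $\theta_i\ge0$. With this parametrization,
$$1-\theta_im_i=e^{-\theta_i},\qquad \mathbb Ee^{\theta_i(X_{i,t}-1)}=1,\qquad 1-m_i\le\theta_i .$$
We first show that the exponents of any feasible allocation obey an analogue of Kraft's inequality for code lengths. The lemma holds for any tolerance $\rho$, and we use it again in Section 7.

**Lemma 6.** *Let the demands be exponential, and let $\gamma(v)\le1$. Let $A$ be a set of groups whose pairwise tolerances are at most the integer $D\ge0$. Put $\ell_j=\max\{1,(D+1)\theta_j\}$. Then*
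$$\sum_{j\in A}\frac{e^{-\ell_j}}{\ell_j}\le K_1 .$$

*Proof.* Write $x=D+1$. Raising capacities preserves $\gamma\le1$, so we may assume $\theta_j=\ell_j/x$ for $j\in A$. Fix $\ell\in\{1,2,4,\dots\}$ such that $A_\ell=\{j\in A:\ell\le\ell_j<2\ell\}$ is nonempty. Set $a=D+x/\ell$ and $n=10x^2$, and note that $a+1\le2x$. Let $\tau_j$ be the first $t$ with $\Gamma_j([1,t])>a$, and let $p_j=\Pr(\tau_j\le n)$.

*Step 1: a lower bound on $p_j$.* Drop the index $j$ and tilt the law by $e^{\theta\Gamma([1,t])}$. Under the tilted law $\Pr'$, the $X_t$ are independent exponentials with mean $m'=(e^\theta-1)/\theta\ge1+\theta/2$. The overshoot above $a$ is exponential with mean $m'$ and independent of $\tau$. Wald's identity gives
$$\mathbb E'\tau=1+\frac{a+1}{m'-1}\le1+4x^2\le\frac n2 .$$
So $\Pr'(\tau\le n)\ge1/2$. Undoing the tilt, and using $1+\theta m'=e^\theta$,
$$p_j=e^{-\theta_j(a+1)}\,{\Pr}'(\tau_j\le n)\ \ge\ \tfrac12e^{-\ell_j-2}\qquad(j\in A_\ell).$$

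*Step 2: an upper bound on $\sum p_j$.* Fix $o\in A_\ell$ and build a chain in rounds. In each round, watch the groups of $A_\ell$ until one of them has gained more than $a$, or until $n$ periods have passed. Spend that interval in a group that succeeded, or in $o$ if none did. Then skip $D$ periods.

Each round ends at a bounded stopping time, so the rounds are independent and identically distributed. Since $\gamma\le1$, the expected gain of a round's stay is at most $D$.

No group succeeds with probability $\eta=\prod_{j\in A_\ell}(1-p_j)$. Also,
$$\|\Gamma_o([1,n])\|_2\le n(1-m_o)+\sqrt n\le24\ell x .$$
By Cauchy–Schwarz, $D\ge a(1-\eta)-24\ell x\sqrt\eta$. This gives $x/\ell\le26\ell x\sqrt\eta$, and hence
$$\sum_{j\in A_\ell}p_j\le\ln(1/\eta)\le2\ln(26\ell^2).$$

Together, the two steps bound the contribution of $A_\ell$ by $4e^2\ln(26\ell^2)/\ell$. This is summable over powers of two. $\square$

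*Proof of Theorem 2.* For the upper bound, let $K=1+H$. Give group $i$ the capacity $u_i$ with exponent
$$\theta_i=\frac1x\ln\Big(1+\frac K{w_i}\Big),$$
and let $U=\sum_iu_i$. Lemma 3 gives $L_i(u_i,\Delta)\le(1-m_i)w_i/K$. By Jensen's inequality, $\sum_iw_im_i\ge\mu/U$. The last statement of Theorem 1 now yields $R^*\le U+(U-\mu)/K$.

Since $\psi$ is 1-Lipschitz, $U/\mu-1\le\Phi+\ln(1+K)/x$. Using $\Phi/K\le1/x$, we get
$$\mathrm{PoF}-1\le\Phi+\frac{1+2\ln(2+H)}x .$$

For the lower bound, let $\gamma(v)\le1$ and apply Lemma 6 to all groups, with $D=\Delta$. Write $k_i=e^{-\ell_i}/\ell_i$ and $\ell_i^*=\ln(1/w_i)$. If $\ell_i<\ell_i^*$, then $\ell_i^*-\ell_i=\ln(k_i/w_i)+\ln\ell_i$. So in all cases
$$(\ell_i^*-\ell_i)^+\le\ln(1+k_i/w_i)+\ln(1+\ell_i^*).$$
Averaging with weights $w_i$ and applying Jensen's inequality gives
$$\sum_iw_i(\ell_i^*-\ell_i)^+\le\ln(1+K_1)+\ln(1+H).$$
Finally, $\theta_i\ge(\ell_i-1)/x$, and $\psi$ is increasing and 1-Lipschitz. Therefore
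$$\frac{\sum_iv_i}\mu-1=\sum_iw_i\psi(\theta_i)\ \ge\ \Phi-\frac{1+\ln(1+K_1)+\ln(1+H)}x. \qquad\square$$

Two consequences are worth recording.

*Proportional allocation can be far from optimal.* It gives all groups the same exponent. Lemma 6 then forces a relative margin of order at least $(\ln N)/x$ for large $N$, whatever the shares are. If $w_i\propto2^{-i}$, the entropy is bounded and the optimal margin is $O(1/x)$.

*The upper bound extends to monotone hazard rates.* A distribution with nondecreasing hazard rate is below the exponential of the same mean in the convex order [2]. Since $W(T)$ is convex in each demand, replacing exponentials by such distributions cannot increase $\gamma$. The same applies to the upper bound of Theorem 4.

## 6 PoF given by Rényi entropy for power law distributions

We next take the Lomax distributions used in [6], with a common exponent $b>1$ and arbitrary scales. That is, $\Pr(C_{i,t}>y)=\big(1+y/((b-1)\mu_i)\big)^{-b}$. Define
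$$\Lambda=\Big(\sum_iw_i^{b/(b+1)}\Big)^{(b+1)/b}=e^{H_b/b},$$
where $H_b$ is the Rényi entropy of $w$ of order $b/(b+1)$.

**Theorem 3.** *For these distributions and uniform tolerance $\Delta\ge1$, the PoF is within a factor depending only on $b$ of*
$$1+\Lambda\,\Delta^{1/b-1}.$$

*Proof.* We write $\lesssim$ for inequalities up to factors depending only on $b$.

*Lower bound.* Suppose $\gamma(v)\le1$, so all $m_i\le1$. Choosing the heaviest cohort from the first half of each block of $2\Delta$ periods gives a chain. Hence $\mathbb E\max_{i,\,t\le\Delta}X_{i,t}\le2\Delta$, and this maximum exceeds $4\Delta$ with probability at most $1/2$. By independence, $\Delta\sum_i\Pr(X_{i,1}>4\Delta)\le\ln2$.

Since $(m_i/\Delta)^b\lesssim\Pr(X_{i,1}>4\Delta)$, we get $\sum_im_i^b\lesssim\Delta^{b-1}$. Hölder's inequality gives
$$\Lambda\le\Big(\sum_i\frac{w_i}{m_i}\Big)\Big(\sum_im_i^b\Big)^{1/b}\lesssim\frac{\sum_iv_i}{\mu}\,\Delta^{1-1/b}.$$
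Together with $\mathrm{PoF}\ge1$, this proves the lower bound.

*Upper bound.* For a large $K=K(b)$, take
$$u_i=K\mu_i\Big(1+\Delta^{1/b-1}(\Lambda/w_i)^{1/(b+1)}\Big).$$
Then $\sum_iu_i=K\mu(1+\Lambda\Delta^{1/b-1})$. The loads satisfy $m_i\le1/K$, and the numbers $z_i=m_i^b\Delta^{1-b}$ sum to at most $K^{-b}$. By Theorem 1, it suffices to show $L_i(u_i,\Delta)\lesssim z_i$.

Drop the index $i$. For all $y>0$ we have $\mathbb E[X;X>y]\lesssim m^by^{1-b}$. Let $X'=X\,\mathbf 1\{X\le\Delta/2\}$ and $\theta=\ln(1/z)/\Delta$, so that $e^{\theta X'}\le z^{-1/2}$. Splitting at $X'=1/\theta$,
$$\mathbb Ee^{\theta X'}-1\le\theta\,\mathbb E\big[X'e^{\theta X'}\big]\le\theta\Big(em+z^{-1/2}\,\mathbb E[X;X>1/\theta]\Big).$$
The last term in parentheses is $\lesssim z^{1/2}\ln^{b-1}(1/z)$. So the right side is at most $\theta$ when $K$ is large, and then $\mathbb Ee^{\theta(X'-1)}\le1$.

By Lemma 3, the overflow rate with input $X'$ is at most $z/(1-z)$. By Lemma 2, restoring the large cohorts adds at most $\mathbb E[X;X>\Delta/2]\lesssim z$. $\square$

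When the second term of the price dominates, this allocation is essentially proportional to $\mu_i^{b/(b+1)}$. Heavier tails thus move it from the proportional rule toward a square-root rule.

## 7 PoF governed by local growth on arbitrary maps

We now allow any tolerance $\rho$ with $\rho_{ij}\ge\Delta\ge1$ for $i\ne j$, where $\Delta$ is an integer. One example is $\Delta$ times the distance in a connected graph of neighboring regions.

Let $\mathcal B(j,r)=\{i:\rho_{ij}\le r\}$, and write $w(\cdot)$ for the total share of a set of groups. The *growth rate* $h_j$ is the least number such that
$$w(\mathcal B(j,r))\le w_je^{h_jr}\qquad\text{for all }r\ge0 .$$
Put $g_j=h_j+1/\Delta$ and $\bar g=\sum_jw_jg_j$. For uniform tolerance, $\bar g=(H+1)/\Delta$. Sort the groups into *levels* $\mathcal V_k=\{j:2^k\le\Delta g_j<2^{k+1}\}$ for $k\ge0$, and set
$$s_k=\sum_{j\in \mathcal V_k}w_jg_j,\qquad g^*=\Big(\sum_k\sqrt{s_k}\Big)^2 .$$

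**Theorem 4.** *For exponential demands with arbitrary means, and any such tolerance,*
$$c\,\bar g\ \le\ \mathrm{PoF}-1+\frac1\Delta\ \le\ K_2\,g^*\ \le\ K_3\,\bar g\,\ln\ln(8N).$$

The bounds match up to constants whenever the $g_j$ lie within a bounded ratio of one another. In general, the theorem shows that a densely connected part of the map matters in proportion to the demand it contains. We prove it in three lemmas.

**Lemma 7.** $\sum_jw_jh_j\le24(\mathrm{PoF}-1)+K_4/\Delta$.

*Proof.* Let $\gamma(v)\le1$, and let $r=2^k\Delta$ with $k\ge0$. Apply Lemma 6 to $\mathcal B(i,r)$ with $D=2r$. Since $\ell_j\le1+3r\theta_j$ and $e^{-\ell}/\ell\ge e^{-2\ell}$, we get
$$\sum_{j\in\mathcal B(i,r)}e^{-6r\theta_j}\le e^2K_1 .$$
Multiplying by $w_i$ and summing over $i$ gives
$$\sum_jw(\mathcal B(j,r))\,e^{-6r\theta_j}\le e^2K_1 .\tag{2}$$

The rate $h_j$ is attained at some radius $r_j\ge\Delta$. Assign $j$ to the least $r=2^k\Delta$ with $r\ge r_j$. Then $w(\mathcal B(j,r))\ge w_je^{h_jr/2}$. By (2) and the inequality $y\le e^y$, the groups assigned to $r$ satisfy
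$$\sum w_j(h_j/2-6\theta_j)\le e^2K_1/r .$$
Summing over $r$ gives $\sum_jw_jh_j\le12\sum_jw_j\theta_j+4e^2K_1/\Delta$. To finish, use $\theta_j\le2\psi(\theta_j)$ and take the infimum over $v$. $\square$

**Lemma 8.** $\mathrm{PoF}-1\le K_5\,g^*$.

*Proof.* The idea is to divide the cost of switching groups among the levels. Level $k$ receives the fraction $\eta_k=\sqrt{s_k/g^*}$, and these fractions sum to 1. We ignore empty levels. For a large universal $K$, give each $j\in \mathcal V_k$ the capacity $u_j$ with exponent
$$\theta_j=\frac{K2^k}{\eta_k\Delta}.$$
Then $\sum_ju_j/\mu\le1+\sum_jw_j\theta_j\le1+Kg^*$. We will show that $\gamma(u)\le1+1/\Delta$. This suffices, because $g^*\ge\bar g\ge1/\Delta$.

*Step 1: one group in one block.* Divide time into blocks of $n=\Delta^2$ periods, and call a pair (group $j$, block $\beta$) a *cell*. Let $S_{j,\beta}$ be its record sum at level $a=\Delta/2$. These sums are independent. We claim that $\mathbb Ee^{\theta_jS_{j,\beta}/2}\le2$.

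Drop the indices. Let $\tau$ be the time of the first record, or $n$ if there is none, and let $V_\tau$ be the value before any reset. Put $\iota_t=(1-X_t-V_{t-1})^+$. Then $e^{\theta V_t}\le e^{\theta(V_{t-1}+X_t-1)}+\theta\iota_t$ for $t\le\tau$, so
$$\mathbb Ee^{\theta V_\tau}\le1+\theta\,\mathbb E\sum_{t\le\tau}\iota_t=1+\theta\big(\mathbb EV_\tau+(1-m)\,\mathbb E\tau\big).$$
Memorylessness gives $\mathbb EV_\tau\le a+m$. Also $\theta m\le1$ and $1-m\le\theta$. With $y=\theta\Delta\ge K$, it follows that $\mathbb Ee^{\theta V_\tau}\le2+y/2+y^2$. Any record exceeds $a$, so for large $K$,
$$\mathbb E[e^{\theta\xi/2};\,\xi>0]\le e^{-y/4}(2+y/2+y^2)\le\tfrac12 .$$
Lemma 4 proves the claim.

*Step 2: splitting a chain among levels.* Consider a chain in the first $J$ blocks, and let $D$ be the sum of $\rho$ over its switches. Cutting its stays at block boundaries leaves at most $D/\Delta+J$ pieces. By (1) and Lemma 4,
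$$\text{weight}\ \le\ Jn+\Delta J+\sum_{\text{visited cells}}S_{j,\beta}-\tfrac12(D+\Delta J).\tag{3}$$

A *list* at level $k$ is a sequence of distinct cells with groups in $\mathcal V_k$ and with nondecreasing block numbers at most $J$. A step from $(j,\beta)$ to $(j',\beta')$ has length $d=\rho_{jj'}+\Delta(\beta'-\beta)\ge\Delta$. Let $F_k$ be the maximum over lists, including the empty one, of
$$\sum_{\text{cells}}S_{j,\beta}-\frac{\eta_k}2\sum_{\text{steps}}d .$$
The level-$k$ cells visited by our chain form a list when taken in order of first visit. By the triangle inequality, its total length is at most $D+\Delta J$. So (3) gives
$$W(Jn)\le Jn+\Delta J+\sum_kF_k .$$

*Step 3: summing over lists.* Fix $k$, and let $\theta$ be the exponent shared by $\mathcal V_k$. Then $\theta\eta_k/4\ge Kg_{j'}/8$ for every $j'\in \mathcal V_k$.

Fix a cell $(j',\beta')$ and an integer $l\ge1$. The cells from which it can be reached by a step of length in $[l\Delta,(l+1)\Delta)$ lie in at most $l+1$ blocks. Their total share is therefore at most $(l+1)w_{j'}e^{g_{j'}(l+1)\Delta}$. Since $g_{j'}\Delta\ge1$, for large $K$ we have
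$$\sum_{(j,\beta)}w_j\,e^{-\theta\eta_kd/4}\ \le\ w_{j'}\sum_{l\ge1}(l+1)e^{-(K/8-2)l}\ \le\ \frac{w_{j'}}4 .$$
By induction, the sum of $\prod_{\text{steps}}e^{-\theta\eta_kd/4}$ over all lists with $p$ cells is at most $4^{1-p}J/\min_jw_j$. The cells of a list are distinct, so Step 1 gives
$$\mathbb Ee^{\theta F_k/2}\ \le\ 1+\frac J{\min_jw_j}\sum_{p\ge1}2^p\,4^{1-p}\ =\ 1+\frac{4J}{\min_jw_j}.$$
Thus $\mathbb EF_k=O(\ln J)$ as $J\to\infty$ with the instance fixed. There are finitely many levels, so $\gamma(u)\le1+\Delta/n=1+1/\Delta$. $\square$

**Lemma 9.** $g^*\le K_6\,\bar g\,\ln\ln(8N)$.

*Proof.* We have $h_j\le\ln(1/w_j)/\Delta$. So each $j\in \mathcal V_k$ has $w_j\le e^{1-2^k}$, and $s_k\le Ne^{1-2^k}2^{k+1}/\Delta$. The levels with $2^k\ge2\ln N$ therefore contribute $O(\Delta^{-1/2})=O(\sqrt{\bar g})$ to $\sum_k\sqrt{s_k}$. There are $O(\ln\ln(8N))$ other levels, and their $s_k$ sum to at most $\bar g$. Apply Cauchy–Schwarz to these. $\square$

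Lemmas 7, 8 and 9, together with $g^*\ge1/\Delta$, prove Theorem 4.

## 8 Conclusion

We have determined what it costs to give priority to the longest-waiting candidates across groups with fixed capacities and independent demands. Under a uniform tolerance, the coupled problem reduces up to constants to single-group service probabilities, for all distributions with finite means. For exponential and common-exponent power law demand, the answer is an entropy of the demand shares. These results also show how to spend additional budget: small groups should receive larger relative margins, because their delays hold up everyone else.

Several questions remain. One is to find an explicit formula that closes the $\log\log N$ gap on arbitrary maps. Another is to treat heavy tails on such maps with unequal groups, since the lattice results of [3, 9] show that many scales then contribute at once. It would also be useful to know how much of the price can be avoided when a small part of the capacity is mobile.

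## Appendix A Supplementary lemmas

*Proof of Lemma 1.* For a fair schedule, let $M(t)\ge t$ be the first time by which all cohorts of periods up to $t$ have arrived and been served. Deleting the empty cohorts from a chain leaves a chain, by the triangle inequality. The remaining cohorts must be served one after another, so $M(t)\ge\max\{t,W(t)\}$. Before time $M(t)$, no cohort later than $t+\max_{i,j}\rho_{ij}$ is served. By the law of large numbers, utilization is at most $\mu/\max\{1,\gamma\}$.

Conversely, serve each cohort at full rate, finishing $(i,t)$ at time
$$T_i(t)=X_{i,t}+\max\Big\{t,\ \max_{j,\ s<t-\rho_{ij}}T_j(s)\Big\}.$$
This schedule is fair. It is feasible because $\rho_{ii}=0$ makes each group serve one cohort at a time.

Let $M_k$ be the largest finishing time among the first $k$ blocks of $n$ periods, with $M_0=0$. Let $W_k$ be the largest chain weight within block $k$. Tracing the recursion backwards gives $M_k\le\max\{M_{k-1},kn\}+W_k$, and hence
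$$M_k\le\max_{l\le k}\,(ln+W_l+\dots+W_k).$$
The $W_k$ are independent copies of $W(n)$. So $\limsup_k M_k/(kn)\le\max\{1,\mathbb EW(n)/n\}$ almost surely. Letting $n\to\infty$ shows that utilization is at least $\mu/\max\{1,\gamma\}$. The remaining claims follow from $\gamma(\lambda v)=\gamma(v)/\lambda$. $\square$

*Proof of Lemma 2.* We have $Z_t\ge Z_{t-1}+X_t-1-O_t$, with equality when $Y_t\ge0$. Since $0\le Z_t\le B$, every interval satisfies $\Gamma(I)-B\le\sum_{t\in I}O_t$.

For the reverse inequality, cut time after each $t$ with $Y_t\le0$. In each resulting stretch that contains an overflow, let $I$ run from the start of the stretch to its last overflow. The backlog is 0 before $I$ and $B$ at its end, and $Y_t>0$ throughout $I$. So $\Gamma(I)-B=\sum_{t\in I}O_t$. These disjoint intervals contain all the overflow. $\square$

*Proof of Lemma 3.* Let $\iota_t=(-Y_t)^+$, so that $Z_t=Y_t+\iota_t-O_t$. Then
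$$e^{\theta Y_t}-e^{\theta Z_t}=e^{\theta B}(e^{\theta O_t}-1)-(1-e^{-\theta\iota_t}).$$
Since $\mathbb Ee^{\theta Y_t}\le\mathbb Ee^{\theta Z_{t-1}}$ and $Z_0=0$, the left sides have nonpositive total expectation over $t\le T$. Hence
$$e^{\theta B}\sum_{t\le T}\mathbb E(e^{\theta O_t}-1)\ \le\ \theta\sum_{t\le T}\mathbb E\iota_t\ =\ \theta\Big(\sum_{t\le T}\mathbb EO_t+T(1-m)+\mathbb EZ_T\Big).$$
Use $e^{\theta O_t}-1\ge\theta O_t$, divide by $\theta T$, and let $T\to\infty$. This gives the first claim.

In the exponential case, a positive overflow is exponential with mean $m$, and $1-\theta m=e^{-\theta}$. So $\mathbb E(e^{\theta O_t}-1)=\theta e^{\theta}\,\mathbb EO_t$, which gives the second claim. $\square$

*Proof of Lemma 4.* After any reset is applied, $0\le V_t\le a$. Also, $V_t$ is at least $V_{t-1}+X_t-1$ minus the record made at time $t$, if there is one. So $\Gamma(I)$ is at most $a$ plus the records made during $I$. This proves the first claim.

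After each record the process starts afresh with a shorter horizon. Shortening the horizon can delete the first record but cannot change its value. With $p=\Pr(G>a)$, it follows that
$$\mathbb ES\le\sum_{k\ge0}p^k\,\mathbb E\xi,\qquad \mathbb Ee^{\lambda S}\le\sum_{k\ge0}\big(\mathbb E[e^{\lambda\xi};\,\xi>0]\big)^k .$$
Since $\mathbb E\xi\le\mathbb E[G;\,G>a]$, the other two claims follow. $\square$
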